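# A SHORT CONVERGENCE PROOF FOR ITERATIVELY REWEIGHTED NETWORK PRUNING VIA A PROXIMAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained neural network can be pruned one layer at a time by minimizing a log-sum penalty over a closed convex set. Jiang, Yang, Shi and Wang proved that the iteratively reweighted algorithm for this problem, started at any feasible point, has cluster points, and that all of them are first-order stationary. In this paper, we derive their theorem from a single inequality of proximal type, obtained in one computation from $\log t\le t-1$. Evaluated at the current iterate, the inequality gives descent. Passed to the limit, it gives Fréchet stationarity directly from the definition. Convexity of the feasible set is needed only to rewrite this conclusion in terms of the normal cone.

***Index Terms*—** Network pruning, log-sum penalty, reweighted $\ell_1$ minimization, Fréchet subdifferential.

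## 1. INTRODUCTION

Deep neural networks are often too large for the devices on which they are meant to run, and pruning shrinks them by setting parameters to zero. Net-trim [1] prunes each layer by $\ell_1$ minimization under a convex constraint on the output of the layer. To obtain sparser layers, Jiang, Yang, Shi and Wang [2] replace the $\ell_1$-norm by the log-sum function and apply the reweighted algorithm of Candès, Wakin and Boyd [3]. Their main result [2, Theorem 2] is that the iterates have cluster points and that each cluster point is first-order stationary. Its proof is an argument by contradiction resting on four lemmas, whose proofs are omitted there.

Several other analyses cover this algorithm or its close relatives. More general penalties with a convex constraint are treated in [4], and proximal variants with extrapolation in [5]. The shortest earlier route known to us is the majorization-minimization argument of Razaviyayn, Hong and Luo [6, Theorem 1]. Like [2], it has two stages. It first shows that a cluster point solves its own subproblem, and then uses nonsmooth calculus to transfer optimality from the subproblem to the original objective.

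In this paper, we avoid both the intermediate statement and the transfer. We show that one reweighted step brings the objective at least as low as the optimal value of a proximal-point subproblem. The weights do not appear in this inequality, and its limit along a subsequence is already a stationarity statement.

Inequalities of this form are not new. Mairal [7, Lemma 2.3] proves one for surrogates whose error has a Lipschitz gradient and, following Nesterov [8], deduces rates for convex problems. The error of the reweighted $\ell_1$ surrogate is in general not differentiable, and [7, Proposition 2.6] treats it by a separate argument with summable errors and directional derivatives. Drusvyatskiy, Ioffe and Lewis [9] combine quadratically accurate models with Ekeland's principle to obtain stationarity when the steps or the model reductions vanish. Our contribution is the direct derivation of the inequality for the log-sum function, and the observation that it alone proves the theorem of [2].

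## 2. PROBLEM STATEMENT

We work in the space $\mathbb{R}^{d_{\ell-1}\times d_\ell}$ of parameter matrices of the $\ell$-th layer, with the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

### 2.1. Layer-wise Constraint

Let $\boldsymbol X_{\ell-1}$ and $\boldsymbol X_\ell$ be the input and output of a trained ReLU layer, let $\Omega$ be the support of $\boldsymbol X_\ell$, and let $\epsilon>0$. The feasible set in [1, 2] is

$$\mathcal W=\big\{\boldsymbol W:\ \|(\boldsymbol W^T\boldsymbol X_{\ell-1}-\boldsymbol X_\ell)_\Omega\|\le\epsilon,\ \ (\boldsymbol W^T\boldsymbol X_{\ell-1})_{\Omega^c}\le\boldsymbol 0\big\}, \tag{1}$$

which is closed and convex. Its particular form plays no role below. From now on, $\mathcal W$ is any nonempty closed set, and we assume convexity only where stated.

### 2.2. Log-sum Minimization

For a fixed $p>0$, the pruning problem is

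$$\underset{\boldsymbol W\in\mathcal W}{\text{minimize}}\quad f_p(\boldsymbol W):=\sum_{i,j}\log(1+p|w_{ij}|). \tag{2}$$

Equivalently, we minimize $J:=f_p+\delta_{\mathcal W}$, where $\delta_{\mathcal W}$ equals $0$ on $\mathcal W$ and $+\infty$ elsewhere.

## 3. ITERATIVELY REWEIGHTED ALGORITHM

Each step of the algorithm studied in [2] minimizes a weighted $\ell_1$-norm, with weights determined by the current iterate.

> **Algorithm 1:** Iteratively reweighted algorithm for problem (2)
>
> **Input:** $\boldsymbol W^0\in\mathcal W$.
>
> **For** $k=0,1,2,\dots$, choose any
>
> $$\boldsymbol W^{k+1}\in\underset{\boldsymbol V\in\mathcal W}{\arg\min}\ \sum_{i,j}\frac{p\,|v_{ij}|}{1+p|w^k_{ij}|}. \tag{3}$$

The objective in (3) is a norm, so it attains its minimum on the nonempty closed set $\mathcal W$. The algorithm is therefore well defined. The minimizer need not be unique.

## 4. GLOBAL CONVERGENCE

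In this section, we recall the optimality condition, prove the proximal inequality, and deduce the theorem.

**Definition 1** (Fréchet subdifferential [10]). *Let $g$ take values in $\mathbb R\cup\{+\infty\}$ and be finite at $\boldsymbol W$. Then $\partial_F g(\boldsymbol W)$ consists of the matrices $\boldsymbol Z$ with*

$$\liminf_{\boldsymbol V\to\boldsymbol W,\ \boldsymbol V\neq\boldsymbol W}\frac{g(\boldsymbol V)-g(\boldsymbol W)-\langle\boldsymbol Z,\boldsymbol V-\boldsymbol W\rangle}{\|\boldsymbol V-\boldsymbol W\|}\ge0.$$

For convex $\mathcal W$, the first-order optimality condition of [2] at $\boldsymbol W\in\mathcal W$ is

$$0\in\partial_F J(\boldsymbol W)=\partial_F f_p(\boldsymbol W)+N(\boldsymbol W|\mathcal W), \tag{4}$$

where $N(\boldsymbol W|\mathcal W)=\{\boldsymbol Z:\langle\boldsymbol Z,\boldsymbol V-\boldsymbol W\rangle\le0\text{ for all }\boldsymbol V\in\mathcal W\}$ is the normal cone. The equality in (4) is a standard identity that holds at every feasible point, independently of the algorithm. It is quoted without proof in [2, Theorem 1], and we prove it in Remark 1 for completeness. The convergence theorem concerns the inclusion.

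**Lemma 1** (Proximal inequality). *For every $k\ge0$ and every $\boldsymbol V\in\mathcal W$, the iterates of Algorithm 1 satisfy*

$$f_p(\boldsymbol W^{k+1})\le f_p(\boldsymbol V)+p^2\|\boldsymbol V-\boldsymbol W^k\|^2. \tag{5}$$

*Proof.* Suppress the summation indices $i,j$ and write

$$x=1+p|w^k_{ij}|,\qquad y=1+p|w^{k+1}_{ij}|,\qquad z=1+p|v_{ij}|.$$

Adding the constant $\sum 1/x$ to the objective in (3) shows that $\sum y/x\le\sum z/x$. Using first $\log t\le t-1$ and then this comparison, we get

$$\begin{aligned}
f_p(\boldsymbol W^{k+1})-f_p(\boldsymbol V)
&=\sum\Big(\log\frac yx+\log\frac xz\Big)
\le\sum\Big(\frac yx+\frac xz-2\Big)\\
&\le\sum\Big(\frac zx+\frac xz-2\Big)
=\sum\frac{(z-x)^2}{xz}.
\end{aligned}$$

Since $xz\ge1$ and $|z-x|\le p|v_{ij}-w^k_{ij}|$, this gives (5). □

The main result follows. Its convex case contains [2, Theorem 2].

**Theorem 1.** *Let $p>0$, let $\mathcal W$ be closed, and let $\{\boldsymbol W^k\}$ be any sequence produced by Algorithm 1 from $\boldsymbol W^0\in\mathcal W$. Then the sequence has cluster points, and every cluster point $\boldsymbol W^*$ lies in $\mathcal W$ and satisfies $0\in\partial_F J(\boldsymbol W^*)$. In particular, if $\mathcal W$ is also convex, as in (1), every cluster point satisfies (4).*

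*Proof.* Taking $\boldsymbol V=\boldsymbol W^k$ in (5) shows that $f_p(\boldsymbol W^k)$ is nonincreasing. Hence $\log(1+p|w^k_{ij}|)\le f_p(\boldsymbol W^0)$ for all $i,j,k$, so the sequence is bounded and has cluster points.

Let $\boldsymbol W^*$ be one of them. It lies in the closed set $\mathcal W$. Since $f_p$ is continuous, the whole monotone sequence $f_p(\boldsymbol W^k)$ converges to $f_p(\boldsymbol W^*)$. Letting $k\to\infty$ in (5) along a subsequence with $\boldsymbol W^k\to\boldsymbol W^*$ therefore gives

$$f_p(\boldsymbol W^*)\le f_p(\boldsymbol V)+p^2\|\boldsymbol V-\boldsymbol W^*\|^2\qquad\text{for all }\boldsymbol V\in\mathcal W. \tag{6}$$

As $J=+\infty$ outside $\mathcal W$, every $\boldsymbol V\ne\boldsymbol W^*$ satisfies

$$\frac{J(\boldsymbol V)-J(\boldsymbol W^*)}{\|\boldsymbol V-\boldsymbol W^*\|}\ge-p^2\|\boldsymbol V-\boldsymbol W^*\|.$$

By Definition 1, $0\in\partial_F J(\boldsymbol W^*)$. □

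**Remark 1** (The identity in (4)). We use the usual device of convexifying by a quadratic; see [5, Lemma 2.4] for another approach. Two textbook facts are needed:

- For a proper convex function, $\partial_F$ equals the convex subdifferential $\partial$ [11, Proposition 8.12].
- If $\varphi$ is convex and finite everywhere and $\mathcal W$ is convex, then $\partial(\varphi+\delta_{\mathcal W})(\boldsymbol W)=\partial\varphi(\boldsymbol W)+N(\boldsymbol W|\mathcal W)$ for $\boldsymbol W\in\mathcal W$ [12, Theorem 23.8].

Let $\mathcal W$ be convex, fix $\boldsymbol W\in\mathcal W$, and put $\varphi(\boldsymbol V)=f_p(\boldsymbol V)+p^2\|\boldsymbol V-\boldsymbol W\|^2$. Up to an affine term, $\varphi(\boldsymbol V)$ equals $\sum\psi(|v_{ij}|)$, where $\psi(t)=\log(1+pt)+p^2t^2$. On $[0,\infty)$ we have $\psi'>0$ and $\psi''\ge p^2$, so $\varphi$ is convex. By Definition 1, adding $p^2\|\cdot-\boldsymbol W\|^2$ to a function does not change its Fréchet subdifferential at $\boldsymbol W$. Hence

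$$\partial_FJ(\boldsymbol W)=\partial(\varphi+\delta_{\mathcal W})(\boldsymbol W)=\partial\varphi(\boldsymbol W)+N(\boldsymbol W|\mathcal W)=\partial_Ff_p(\boldsymbol W)+N(\boldsymbol W|\mathcal W).$$

## 5. COMPARISON WITH EARLIER PROOFS

In this section, we compare three routes to condition (4): that of [2], that of [6], and the one above. All three use a tangent bound for the logarithm, descent, boundedness, a limit along a subsequence, and the identity in (4). Table 1 lists the further steps that the earlier routes require.

**Table 1.** Further steps used to reach $0\in\partial_FJ(\boldsymbol W^*)$.

| Step | Proof in [2] | Route through [6] | Section 4 |
|---|---|---|---|
| Show that the model reductions tend to zero | Lemma 4 | not needed | not needed |
| Show that a cluster point solves its own subproblem | by contradiction | by joint continuity of the surrogate | not needed |
| Differentiate the penalty, including at zero entries | Lemma 1 | to verify hypothesis (A3) | not needed |
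| Convert subproblem optimality into Fréchet stationarity | Lemma 2 | by (A3) and a further argument | not needed |

Hypothesis (A3) of [6] says that the surrogate and the objective have the same directional derivatives at the base point. The conclusion of [6] is that these derivatives are nonnegative in feasible directions. Definition 1 asks for an estimate that is uniform over directions, which is why a further argument is required. In Section 4, the identity $z/x+x/z-2=(z-x)^2/(xz)$ replaces all of this differentiation, and the resulting estimate (6) is uniform from the start.

## 6. CONCLUSION

In this paper, we proved the global convergence theorem of [2] from the single inequality (5). The inclusion $0\in\partial_FJ(\boldsymbol W^*)$ requires only $\log t\le t-1$, continuity and the Bolzano–Weierstrass theorem, and it holds for every nonempty closed feasible set. For closed convex sets, including the pruning constraint (1), it is exactly the optimality condition of [2].
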